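\documentclass[11pt]{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\D{\mathbb{D}}
\def\E{\mathbb{E}}
\def\cL{\mathcal{L}}
\def\cJ{\mathcal{J}}
\def\ee{\mathrm{e}}
\def\dist{\operatorname{dist}}
\def\Cov{\operatorname{Cov}}

\begin{document}
\title{Restore Translation without a Dataset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A translation restorer is an equivariant network, placed in front of a classifier, that undoes an unknown circular shift of the input.
The known existence theorem memorizes a finite dataset, using one channel per image, and gives no guarantee on new images.
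In this paper, we prove that images of random scenes can be restored without any dataset.
We construct one sequence of equivariant ReLU networks that is asymptotically optimal for every stationary, weakly mixing scene in dimension $d\ge2$, photographed at a random orientation.
It restores all shifts of an image with probability tending to one, unless the slices of the image along some axis are independent. In that case no method can find the shift.
No rate of decay of correlations is assumed, and blur, aliasing and sensor noise are allowed.
We also give a fixed four-channel restorer with an error bound that holds at every resolution.
\end{abstract}

\section{Introduction}

Convolution commutes with translation, yet the predictions of convolutional classifiers can change when an image moves by a single pixel~\cite{AW,Zhang}.
One can respond by redesigning the classifier or by training it on shifted images, but neither helps a classifier that has already been trained.

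Wang, Yu and Gao~\cite{WYG} proposed to repair the input instead.
Their \emph{restorer} is a strictly equivariant network whose largest output marks the original position of a circularly shifted image.
The image is shifted back and passed to an arbitrary classifier.
They proved that every finite aperiodic dataset has a restorer.
That restorer depends on the dataset, its width grows linearly with the number of images, and the theorem does not cover test images.
They also name the cost of training on large datasets as a limitation of the method.
This leaves two basic questions. Which image distributions can be restored at all? And how much must a restorer know about the distribution?

In this paper, we answer both questions for images of stationary scenes without periodic components.
The only obstruction is independence of the rows or of the columns, and the restorer needs to know nothing about the distribution.
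A circular shift joins two opposite borders of the image along a \emph{seam}.
The two sides of the seam come from distant parts of the scene, so our restorer looks for the cut whose two sides appear most nearly independent.
The difficulty is to prove that none of the other cuts imitates the seam.
Their number grows with the resolution, and the ergodic theorem supplies no rate with which to control them all.

In Section~\ref{sec:scene}, we define \emph{aperiodic scenes} and show that a random camera orientation supplies a rate for the difference between adjacent slices.
In Section~\ref{sec:restorer}, we construct the restorer and prove that it is asymptotically optimal for all aperiodic scenes at once, see Theorem~\ref{thm:main}.
The hardest case is the plane, where a scene can contain straight edges that run the whole length of a column.
In Section~\ref{sec:examples}, we give a small restorer with a non-asymptotic guarantee, and we show that the main theorem fails in dimension one and for a fixed orientation.

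\section{Related works}

Anti-aliasing~\cite{Zhang} and adaptive down-sampling~\cite{CD} improve invariance by changing the classifier.
Learned canonicalization~\cite{Kaba} moves the input to a standard pose.
It can be adapted to a pretrained classifier by learning the poses in a dataset~\cite{Mondal}, and transformations can also be inverted with the help of an energy that describes the data~\cite{Kim}.
Like the restorer of~\cite{WYG}, these methods rely on knowledge of the distribution.

Shifman and Weiss~\cite{SW} obtain exact consistency under circular shifts without training, by selecting a crop with a fixed score.
As they point out, the selected crop may contain the seam, so accuracy may drop.
Our restorer returns the original image, and therefore preserves the accuracy of every classifier.
Raman and Varshney~\cite{RV} give asymptotically optimal universal algorithms for aligning two or more noisy copies of an image with independent pixels.
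Here there is only one image, and independent pixels make the problem impossible.

The use of a seam as a cue is not new.
The discontinuity created by periodic extension is studied in~\cite{Moisan}.
Continuity across a cut is used to solve jigsaw puzzles~\cite{Cho} and is a known shortcut in self-supervised learning~\cite{Doersch}.
Low statistical dependence is used to detect boundaries in~\cite{Isola}.
Our contribution is the theorem that this cue suffices whenever restoration is possible.
Among our tools, Lemma~\ref{lem:radon} is a lattice form of the classical $L^2$ smoothing property of the Radon transform~\cite{OS}, and the limiting measure in Appendix~\ref{app:false} follows the idea of Furstenberg's correspondence principle~\cite{Furstenberg}.

\section{Equivariant neural networks and scenes}\label{sec:scene}

\subsection{Equivariant neural networks}

Let $[n]=\{0,\dots,n-1\}$, $N=n^d$ and $\D=[0,1]^P$, and let $e_1,\dots,e_d$ be the standard basis.
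An image with $P$ channels is a tensor $X\in\D^{[n]^d}$, which we extend periodically to $\Z^d$.
For any array on $\Z^d$, the translation by $M$ is $T^M(X)[I]=X[I-M]$.
We write $S^I=T^{-I}$ for the translation that brings pixel $I$ to the origin.

We use the architecture of~\cite{WYG}. A network is a composition of layers
\begin{equation}\label{equ:layer}
X\mapsto\sigma(W\cdot X+C),
\end{equation}
where $\sigma$ is ReLU, each block of $W$ between two channels is a circular convolution, and $C$ is constant on each channel. The last layer has one channel.

\begin{definition}[Restoration]
A network $F$ \emph{restores} $X$ if $F(X)[0]>F(X)[I]$ for all $I\in[n]^d\setminus\{0\}$.
\end{definition}

In this case equivariance shows that, for every $M$, the output $F(T^M(X))$ has its unique maximum at $M$. Thus all shifts of $X$ are undone exactly.

\subsection{Images of a scene}

\begin{definition}[Aperiodic scene]
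A \emph{scene} is a random point $u$ of a compact metric space $\Omega$, whose law $\mu$ is invariant under a continuous action $(\tau_x)_{x\in\R^d}$.
It is \emph{aperiodic} if there are no $\xi\in\R^d$ and nonconstant $f\in L^2(\mu)$ such that $f\circ\tau_x=\ee^{2\pi i\xi\cdot x}f$ for all $x$.
\end{definition}

In ergodic theory this property is called weak mixing.
It holds for every mixing scene, however slow the mixing.
It implies ergodicity, and it implies that spectral measures of mean-zero functions have no atoms.

\begin{definition}[Camera]
A \emph{camera} consists of a weakly continuous map $\kappa$ from $\Omega\times O(d)$ to the probability measures on $\D$, and a random orientation $\rho\in O(d)$ that is independent of $u$ and has a density with respect to the Haar probability measure $d\rho$.
Given $(\rho,u)$, the pixels $Y[I]$, $I\in\Z^d$, are independent with laws $\kappa(\tau_{\rho I}u,\rho)$.
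The \emph{image} $X_n$ is the restriction of $Y$ to $[n]^d$.
\end{definition}

For example, every measurable stationary random field $u:\R^d\to\D$ is a scene, with the weak-$*$ topology on $\Omega$.
A pixel may be $\int u(\rho(I+y))\phi(y)\,dy$ for any probability density $\phi$.
It may then undergo a continuous nonlinearity, independent additive noise and clipping, and also quantization if the noise has a density.
An arbitrarily small random tilt satisfies the condition on $\rho$.

Let $\cL_\rho$ be the law of $Y$ given $\rho$.
The \emph{slices along axis $l$} are the arrays $(Y[I])_{I_l=t}$, $t\in\Z$. For $d=2$ they are the columns or the rows.

\begin{definition}[Nondegenerate orientation]
Let $U_l$ be the set of $\rho$ for which the slices along axis $l$ are not mutually independent under $\cL_\rho$.
The orientations in $U=U_1\cap\dots\cap U_d$ are called \emph{nondegenerate}.
\end{definition}

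If $\cL_\rho$ is invariant under permutations of the axes, then $\rho$ is degenerate only when all pixels are independent.

\subsection{Adjacent slices}

For $H:\R^d\to\R$, $x\in\R^d$ and $\rho\in O(d)$, the difference between the averages of $H$ on two adjacent slices is
\[
R_nH(x,\rho)=n^{1-d}\sum_{j\in[n]^{d-1}}\bigl(H(x+\rho(1,j))-H(x+\rho(0,j))\bigr).
\]

\begin{lemma}\label{lem:radon}
Let $d\ge2$ and let $H$ be a measurable stationary random field with $\E H(0)^2<\infty$.
Then $\E|R_nH(x,\rho)|^2$ does not depend on $x$, and
\[
\int\E|R_nH(x,\rho)|^2\,d\rho\le C_d\,n^{-\min(d-1,2)}\,\E H(0)^2 .
\]
\end{lemma}

No mixing is assumed in this lemma. Its proof is in Appendix~\ref{app:radon}.

\section{Translation restorer}\label{sec:restorer}

\subsection{Method}

A \emph{monomial} is a finite, possibly empty, product of entries of an array in $\D^{\Z^d}$.
Enumerate once and for all the pairs $(\varphi_k,\psi_k)_{k\ge1}$ of monomials such that $\varphi_k$ uses only pixels with $I_1<0$ and $\psi_k$ uses only pixels with $I_1\ge0$.
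For an image $X$ and a monomial $g$, put
\[
\langle g\rangle_t=n^{1-d}\sum_{j\in[n]^{d-1}}g(S^{(t,j)}X),\qquad
\langle g\rangle=\frac1n\sum_{t\in[n]}\langle g\rangle_t .
\]
We measure the dependence across the cut between slices $t-1$ and $t$ by
\[
\Delta(t)=\sum_{k\ge1}2^{-k}\bigl|\langle\varphi_k\psi_k\rangle_t-\langle\varphi_k\rangle\langle\psi_k\rangle\bigr| .
\]
Let $\Delta^l$ be the same quantity with axes $1$ and $l$ exchanged.
The restorer minimizes $\Delta^l$ along each axis.
The next lemma, proved in Appendix~\ref{app:network}, turns this rule into a network.

\begin{lemma}\label{lem:network}
For each $r\ge1$ there is a network $F_r$ with layers~\eqref{equ:layer} such that for all $n$, $X$ and $I$,
\[
\Bigl|F_r(X)[I]-\Bigl(d+1-\sum_{l=1}^d\Delta^l(I_l)\Bigr)\Bigr|\le(d+1)2^{-r}.
\]
One layer averages over slices or over the whole image.
The other layers have finitely supported filters, and their number, channels and weights depend only on $r,d,P$.
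In particular, $F_r$ can be evaluated in $O_{r,d,P}(N)$ operations.
\end{lemma}

\subsection{Existence of the universal restorer}

Fix $d\ge2$, an aperiodic scene and a camera, and evaluate $\Delta$ on $X_n$.
The proof has two parts. The first, given in Appendix~\ref{app:true}, is that the true seam has a small score.

\begin{lemma}\label{lem:true}
As $n\to\infty$, $\Delta(0)\to0$ in probability.
\end{lemma}

The second, given in Appendix~\ref{app:false}, is that all other cuts have scores bounded away from zero.

\begin{lemma}\label{lem:false}
$\displaystyle\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \Pr\Bigl(\rho\in U_1\text{ and }\min_{0<t<n}\Delta(t)\le\eta\Bigr)=0.$
\end{lemma}

For $d\ge3$, this follows from Lemma~\ref{lem:radon} and a union bound over the $n$ cuts.
For $d=2$, the union bound gives only a constant.
To see why, consider a scene divided by a Poisson process of lines: on the order of $n$ lines are in view, and each is within angle $1/n$ of a column with probability of order $1/n$.
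We show that if false seams persisted as $n\to\infty$, then the scene would contain infinite lines in different directions.
One such line would remain visible on both sides of a false seam, contradicting the independence of the two sides.

Both lemmas hold for every axis, since exchanging two axes gives another camera.
Together they yield the main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$. The networks $F_r$ of Lemma~\ref{lem:network} have the following properties for every aperiodic scene and every camera.
\begin{itemize}
\item[1)] For each $\varepsilon>0$ there are $r_0,n_0$ such that for all $r\ge r_0$ and $n\ge n_0$,
\[
\Pr(\rho\in U\text{ and }F_r\text{ does not restore }X_n)\le\varepsilon .
\]
\item[2)] Let $M$ be uniform on $[n]^d$ and independent of everything else.
Any estimator of $M$ from $T^M(X_n)$, even one that knows $\mu$, $\kappa$ and $\rho$, is correct with probability at most $\Pr(\rho\in U)+1/n$.
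\end{itemize}
Consequently, for any sequence $r_n\to\infty$, however slow,
\[
\Pr(F_{r_n}\text{ restores }X_n)\longrightarrow\Pr(\rho\in U),
\]
and no method has a larger limit.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:true} and~\ref{lem:false}, there is $\eta>0$ with the following property for all large $n$.
Outside an event of probability $\varepsilon$, if $\rho\in U$, then $\Delta^l(0)\le\eta/2$ and $\Delta^l(t)>\eta$ for all $l$ and $0<t<n$.
For $I\ne0$, Lemma~\ref{lem:network} then gives
\[
F_r(X_n)[0]-F_r(X_n)[I]\ge\eta/2-2(d+1)2^{-r},
\]
which is positive for large $r$. This proves 1).

If $\rho\notin U_l$, the slices along axis $l$ are independent and identically distributed.
Given $\rho$, the law of $X_n$ is then invariant under $T^{e_l}$, so $T^M(X_n)$ is independent of $M_l$. This proves 2).
The last assertion follows because a network that restores $X_n$ finds $M$.
\end{proof}

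Thus, for a given scene and error, the depth and the number of channels are bounded independently of the resolution and of the number of images.
Let $\mathcal R_n$ shift its input back by the position of the largest output of $F_{r_n}$.
Whenever $F_{r_n}$ restores $X_n$, we have $\mathcal R_n(T^M(X_n))=X_n$ for all $M$. This gives the following.

\begin{corollary}
Suppose that $\rho\in U$ almost surely.
Uniformly over all classifiers $h$ and all labels $y$ jointly distributed with $X_n$,
\[
\Pr\bigl(h(\mathcal R_n(T^M(X_n)))=y\text{ for all }M\bigr)\ge\Pr(h(X_n)=y)-o(1).
\]
\end{corollary}

The networks do not depend on the scene.
By dominated convergence, the corollary therefore remains true when each image comes from its own randomly chosen aperiodic scene law and camera.

\section{A small restorer and two obstructions}\label{sec:examples}

\subsection{A restorer with four channels}

Theorem~\ref{thm:main} detects arbitrarily weak dependence, but gives no rate.
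When opposite borders differ much more than neighbouring pixels do, a very small network suffices.
For $d=2$ and $P=1$, let
\[
s_1(t)=\frac1n\sum_{j\in[n]}\bigl|X[t,j]-X[t-1,j]\bigr|,
\]
define $s_2$ by exchanging the axes, and put
\[
F_*(X)[t_1,t_2]=2+\sum_{l=1}^2\bigl(s_l(t_l)-s_l(t_l+1)\bigr).
\]
Since $|a|=\sigma(a)+\sigma(-a)$, this is a two-layer network with four hidden channels.
Note that $s_l(0)$ is the contrast between two opposite borders.

\begin{theorem}\label{thm:small}
Let $v:\R^2\to[0,1]$ be any stationary random field with $C^1$ paths.
Let $\rho$ be independent of $v$ with density at most $A$, and let $X_n[I]=v(\rho I)$ for $I\in[n]^2$.
There is an absolute constant $C$ such that for all $n\ge3$ and $\beta>0$,
\[
\Pr\bigl(s_1(0)\ge\beta,\ s_2(0)\ge\beta,\text{ and }F_*\text{ does not restore }X_n\bigr)
\le\frac{CA\,\E|\nabla v(0)|^2}{\beta^2}.
\]
\end{theorem}

Neither aperiodicity nor ergodicity is needed here. The proof is in Appendix~\ref{app:small}.

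\subsection{Dimension and orientation}

The assumptions that $d\ge2$ and that $\rho$ has a density cannot be removed from Theorem~\ref{thm:main}.

\begin{proposition}
For every $d\ge1$ and $\varepsilon>0$, there are an aperiodic scene and a map $\kappa$ for which the fixed orientation $\rho=\mathrm{Id}$ is nondegenerate, but every estimator finds $M_1$ with probability at most $\varepsilon+1/n$.
\end{proposition}

\begin{proof}
Let $\Pi$ be a Poisson process of intensity $\lambda$ on $\R$.
Let $u(x)$ be the indicator that $\Pi$ misses $(x_1-1,x_1)$, and let $Y[I]$ be the average of $u$ on $I+[0,1]^d$.
The scene is aperiodic because $\tau_{e_1}$ is mixing.
The covariance of $u(x)$ and $u(x')$ is positive if $|x_1-x_1'|<1$ and zero otherwise.
Hence adjacent pixels are positively correlated along every axis.

Let $X^\circ$ be the image obtained from the $n$-periodic extension of $\Pi\cap[0,n)$.
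Its law is invariant under circular shifts, so any estimator succeeds on it with probability at most $1/n$.
We have $X_n=X^\circ$ whenever $\Pi$ misses $(-1,0)\cup(n-1,n)$, which has probability $\ee^{-2\lambda}$.
Take $\lambda=\varepsilon/2$.
\end{proof}

\section{Conclusion}

For randomly oriented images of aperiodic scenes in dimension at least two, a circular shift can be recovered in the limit of large images exactly when no axis has independent slices.
One sequence of equivariant networks recovers it in all these cases, without training.
Placed before any classifier, it gives invariance to circular shifts with probability tending to one and with vanishing loss of accuracy.

The main theorem is asymptotic and excludes scenes with periodic components, and we have run no experiments.
Stationarity is a model for photographs and textures, not for centred objects on a blank background.
Finally, moving a real camera creates no seam.
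Our result therefore also shows that success on circular shifts need not reflect any knowledge of the content of the images.

\appendix

\section{Proof of Lemma~\ref{lem:radon}}\label{app:radon}

Stationarity gives independence of $x$.
Let $K_n(y)=|n^{-1}\sum_{j\in[n]}\ee^{2\pi ijy}|^2$.
This function is even, is at most $1$, and has integral $1/n$ over every interval of length one.
The function $\E H(x)H(0)$ is the Fourier transform of a positive measure of mass $\E H(0)^2$.
Integrating against this measure, we see that it suffices to prove, uniformly in the modulus $s>0$ of the frequency,
\begin{equation}\label{equ:sphere}
\int_{\mathbb S^{d-1}}\sin^2(\pi s\omega_1)\prod_{l=2}^dK_n(s\omega_l)\,d\omega\le C_d\,n^{-\min(d-1,2)}.
\end{equation}
Put $y=s(\omega_2,\dots,\omega_d)$ and $z=\sqrt{s^2-|y|^2}$.
We use $\sin^2(\pi z)/z\le\pi^2\min(z,1/z)$, and the fact that $z^2\ge ks$ when $|y|\le s-k$.

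For $d=2$, arc length is $dy/z$.
Split $[0,s]$ into its intersections with the intervals $[s-k-1,s-k]$, $k\ge0$.
The integral is at most
\[
\frac Cn\Bigl(1+\sum_{1\le k\le s}(ks)^{-1/2}\Bigr)\le\frac{3C}n .
\]

For $d=3$, surface measure is $dy/(sz)$, and the product of the two kernels has integral $n^{-2}$ on each square of the unit grid.
If $s\le1$, then $\min(z,1/z)/s\le1$ and four squares cover the disc $|y|\le s$.
If $s>1$, then for each integer $0\le k\le s$ there are $O(s)$ squares that meet the disc and whose distance from its boundary lies in $[k,k+1)$.
The integral is therefore at most $Cn^{-2}(1+\sum_{1\le k\le s}(ks)^{-1/2})\le3Cn^{-2}$.

For $d>3$, bound the kernels with $l>3$ by $1$ and condition on the length of $(\omega_1,\omega_2,\omega_3)$.
The direction of this vector is uniform on $\mathbb S^2$, so the case $d=3$ gives~\eqref{equ:sphere}. \qed

\section{Proof of Lemma~\ref{lem:network}}\label{app:network}

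Discarding the terms $k>r$ changes $\sum_l\Delta^l$ by at most $d2^{-r}$.
The remaining terms involve $3rd$ monomials on a fixed finite patch.
Approximate them uniformly by an ordinary ReLU network with outputs in $[0,1]$.
Applied at every pixel, this is a network with layers~\eqref{equ:layer}: its first layer has finitely supported filters and its other layers act pointwise.

Averaging over a slice or over the image is a circular convolution and preserves nonnegativity.
So one more layer gives, at each pixel $I$, approximations to the $3rd$ averages that occur in the truncated score.
The truncated score is a fixed continuous function from $[0,1]^{3rd}$ to $[1,d+1]$, which we approximate by pointwise layers.
Both approximations can be chosen, independently of $n$, so that their total error is at most $2^{-r}$. \qed

\section{Proof of Lemma~\ref{lem:true}}\label{app:true}

By absolute continuity, it suffices to prove Lemmas~\ref{lem:true} and~\ref{lem:false} when $\rho$ has the Haar law.
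We assume this in the present appendix and the next.

\paragraph{Notation.}
A \emph{local function} is a continuous function of finitely many pixels.
For local $g$, the function $\bar g(u,\rho)=\E[g(Y)\mid\rho,u]$ is continuous, and
$\E[g(S^IY)\mid\rho,u]=\bar g(\tau_{\rho I}u,\rho)$.
Suppose that a set $\mathcal I$ of at most $m$ sites and weights $w_I\in[-1,1]$ are determined by $(\rho,u)$.
The bounded differences inequality gives
\begin{equation}\label{equ:noise}
\Pr\Bigl(\Bigl|\sum_{I\in\mathcal I}w_I\bigl(g(S^IY)-\bar g(\tau_{\rho I}u,\rho)\bigr)\Bigr|>\varepsilon m\ \Big|\ \rho,u\Bigr)\le2\ee^{-c_g\varepsilon^2m},
\end{equation}
because the sum depends on $O_g(m)$ independent pixels, each of which changes it by $O_g(1)$.

The \emph{seam law} $\cJ_\rho$ is the law of an array whose halves $\{I_1<0\}$ and $\{I_1\ge0\}$ are taken from two independent samples of $\cL_\rho$.
Thus $\cJ_\rho(\varphi_k\psi_k)=\cL_\rho(\varphi_k)\cL_\rho(\psi_k)$.
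Both laws are weakly continuous in $\rho$.
The products $\varphi_k\psi_k$ run through all monomials, so
\[
\dist(\pi,\pi')=\sum_k2^{-k}|\pi(\varphi_k\psi_k)-\pi'(\varphi_k\psi_k)|
\]
metrizes weak convergence of probability measures on $\D^{\Z^d}$.
For an array $X$, let $\pi_{n,t}(X)$ be the empirical law of $S^{(t,j)}X$, $j\in[n]^{d-1}$.

Call a unit vector $e$ \emph{regular} if the single transformation $\tau_e$ is weakly mixing, that is,
\[
\frac1m\sum_{j\in[m]}|\Cov_\mu(f\circ\tau_{je},f')|\to0\qquad\text{for all }f,f'\in L^2(\mu).
\]
This is a Borel condition on $e$, since it can be tested on countably many continuous functions.
It holds for $e$ if and only if it holds for $-e$.

\begin{lemma}\label{lem:mix}
\begin{itemize}
\item[1)] Almost every unit vector is regular. If $\rho e_2$ is regular, then $\cL_\rho$ and $\cJ_\rho$ are weakly mixing under $S^{e_2}$.
\item[2)] For local $g,h$, we have $\int|\Cov_{\cL_\rho}(g\circ S^{ne_1},h)|\,d\rho\to0$.
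\end{itemize}
\end{lemma}

\begin{proof}
1) The spectral measure $\nu$ of a mean-zero function has no atoms.
For $\xi\ne\xi'$, the unit vectors $e$ with $(\xi-\xi')\cdot e\in\Z$ form a null set.
By Fubini's theorem for $\nu\times\nu$, for almost every $e$ the image of $\nu$ under $\xi\mapsto\xi\cdot e\bmod1$ has no atoms.
This image is the spectral measure for $\tau_e$.
Taking a countable dense set of functions shows that almost every $e$ is regular.

For large $|I|$, conditional independence of the pixels gives
\begin{equation}\label{equ:cov}
\Cov_{\cL_\rho}(g\circ S^I,h)=\Cov_\mu\bigl(\bar g(\tau_{\rho I}\,\cdot\,,\rho),\bar h(\,\cdot\,,\rho)\bigr).
\end{equation}
Hence $\cL_\rho$ is weakly mixing under $S^{e_2}$ when $\rho e_2$ is regular.
So is $\cJ_\rho$, being a factor of $\cL_\rho\times\cL_\rho$.

2) Use~\eqref{equ:cov}, and partition $O(d)$ into finitely many sets on which $\bar g(\cdot,\rho)$ and $\bar h(\cdot,\rho)$ are uniformly close to fixed functions.
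It then suffices to treat two functions $f,f'$ that do not depend on $\rho$.
Their centred cross-spectral measure $\nu$ has no atoms, and
\[
\int|\Cov_\mu(f\circ\tau_{n\rho e_1},f')|^2d\rho=\iint\Theta(n(\xi-\xi'))\,d\nu(\xi)\,d\bar\nu(\xi'),
\]
where $\Theta$ is the Fourier transform of the uniform measure on $\mathbb S^{d-1}$.
Since $d\ge2$, $\Theta$ vanishes at infinity, and dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:true}]
Fix $(\varphi,\psi)=(\varphi_k,\psi_k)$.
For all but a fraction $O(1/n)$ of the sites $I=(0,j)$ with $j\in[n]^{d-1}$, the difference $(\varphi\psi)(S^IX_n)-\cJ_\rho(\varphi\psi)$ equals
\[
\Xi_I=\varphi(S^{I+ne_1}Y)\psi(S^IY)-\cL_\rho(\varphi)\cL_\rho(\psi).
\]
Given $\rho$, the field $\Xi$ is stationary and bounded by $1$.
For fixed $m$, its average over these sites therefore has $L^2$ norm at most
$\|m^{-1}\sum_{a\in[m]}\Xi_{ae_2}\|_2+2m/n$.
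By Lemma~\ref{lem:mix}(2), as $n\to\infty$ the square of the first term tends to
\[
\int\frac1{m^2}\sum_{a,b\in[m]}\Bigl(\cL_\rho(\varphi\cdot\varphi\circ S^{(a-b)e_2})\,\cL_\rho(\psi\cdot\psi\circ S^{(a-b)e_2})-\cL_\rho(\varphi)^2\cL_\rho(\psi)^2\Bigr)d\rho .
\]
By Lemma~\ref{lem:mix}(1), this tends to $0$ as $m\to\infty$.
Thus $\dist(\pi_{n,0}(X_n),\cJ_\rho)\to0$ in probability.
Pushing both measures forward by $S^{te_1}$, we obtain for every fixed $t\in\Z$
\begin{equation}\label{equ:near}
\dist\bigl(\pi_{n,t}(X_n),S^{te_1}\cJ_\rho\bigr)\to0\quad\text{in probability.}
\end{equation}
The mean ergodic theorem for $S^{e_2}$ gives $\langle g\rangle\to\cL_\rho(g)$ in probability for every monomial $g$. Hence
\begin{equation}\label{equ:score}
\max_{t\in[n]}\bigl|\Delta(t)-\dist(\pi_{n,t}(X_n),\cJ_\rho)\bigr|\to0\quad\text{in probability.}
\end{equation}
The case $t=0$ proves the lemma.
\end{proof}

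\section{Proof of Lemma~\ref{lem:false}}\label{app:false}

\subsection{Reduction to false seams}

By stationarity, the slices along axis $1$ are independent exactly when $\cJ_\rho=\cL_\rho$. In particular $U_1$ is open.
If $\cJ_\rho$ is invariant under $S^{te_1}$ for some $t\ne0$, then any local function can be moved into one half-space without changing its mean, and so $\cJ_\rho=\cL_\rho$. Therefore
\begin{equation}\label{equ:distinct}
S^{te_1}\cJ_\rho\ne\cJ_\rho\qquad\text{for }\rho\in U_1,\ t\ne0 .
\end{equation}

Let $E_n(\eta)$ be the event that the array $Y$ contains a \emph{false seam}, meaning that $\dist(\pi_{n,t}(Y),\cJ_\rho)\le\eta$ for some $t\in[n]$.

\begin{proposition}\label{prop:false}
Every $\rho_0\in U_1$ has a neighbourhood $V$ such that
\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\Pr(\rho\in V,\ E_n(\eta))=0.
\]
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:false} from the proposition]
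Let $\varepsilon>0$.
Finitely many such neighbourhoods cover $U_1$ up to measure $\varepsilon$.
So there is $\eta_1>0$ with $\limsup_n\Pr(\rho\in U_1,E_n(3\eta_1))\le2\varepsilon$.
Choose $r$ with $2^{-r}\le\eta_1$, and choose $L$ so that the first $r$ pairs of monomials use only pixels in $[-L,L]^d$.
For $L<t<n-L$,
\[
\dist(\pi_{n,t}(X_n),\pi_{n,t}(Y))\le\eta_1+O(L/n).
\]
By~\eqref{equ:score}, outside an event of probability $o(1)$, the inequality $\Delta(t)\le\eta_1$ for any such $t$ implies $E_n(3\eta_1)$.

The remaining cuts are, modulo $n$, those with $0<|t|\le L$.
By~\eqref{equ:near}--\eqref{equ:distinct}, their scores converge in probability to functions of $\rho$ that are positive on $U_1$.
For small $\eta\le\eta_1$, all these functions exceed $2\eta$ on $U_1$ outside a set of measure $\varepsilon$.
The upper limit in the lemma is then at most $3\varepsilon$.
\end{proof}

We now fix the objects used to prove the proposition.
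By~\eqref{equ:distinct} and continuity, there are a function $g$, which is a monomial or one minus a monomial, a number $\gamma\in(0,1)$, and a compact connected neighbourhood $V$ of $\rho_0$ with the following properties.
Writing $b_a(\rho)=\cJ_\rho(g\circ S^{ae_1})$ and $f=\bar g(\cdot,\rho_0)$, we have
\begin{equation}\label{equ:gap}
b_1(\rho)-b_0(\rho)\ge20\gamma,\qquad
\|\bar g(\cdot,\rho)-f\|_\infty\le\gamma\qquad\text{for all }\rho\in V.
\end{equation}
For a function $h$ on $\Omega$, let $H_h(x)=h(\tau_xu)$.

\subsection{Dimension at least three}

Let $\eta$ be small. On $\{\rho\in V\}\cap E_n(\eta)$, some $t\in[n]$ satisfies $\pi_{n,t}(Y)(g\circ S^{e_1}-g)\ge19\gamma$.
By~\eqref{equ:noise}, with probability $1-o(1)$ all $n$ of these averages are within $\gamma$ of their conditional means.
Then~\eqref{equ:gap} gives $R_nH_f(t\rho e_1,\rho)\ge16\gamma$ for some $t$.
By Lemma~\ref{lem:radon}, Chebyshev's inequality and a union bound, this has probability $O(n\cdot n^{-2})$.
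The proposition follows for $d\ge3$.

\subsection{No line crosses a true seam}

From now on $d=2$.
Some sets below are projections of Borel sets.
Such sets are measurable for the completion of every Borel probability measure, so Fubini's theorem applies to them.

Choose $\delta\in(0,1/2)$ with $\|f\circ\tau_y-f\|_\infty\le\gamma$ for $|y|\le\delta$.
Let $w\ge0$ be a Lipschitz function of integral $1$, supported in the disc of radius $\delta$ about $0$.
Given $\rho$ and an array $Y$, define
\[
G(z)=\sum_{I\in\Z^2}w(z-I)\bigl(g(S^IY)-\cL_\rho(g)\bigr),\qquad z\in\R^2 .
\]
This function is bounded and Lipschitz, uniformly in $(\rho,Y)$.
For a unit vector $e$, let $q_e$ be the rotation with $q_ee_2=e$.
We say that $e$ is \emph{visible} in $Y$ if
\[
\liminf_{m\to\infty}|R_mG(z,q_e)|>0\qquad\text{for some }z\in\R^2 .
\]
A \emph{crossing} is a unit vector $e\ne\pm e_2$ such that $\rho e$ is regular and both $e$ and $-e$ are visible.

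\begin{lemma}\label{lem:cross}
For every $\rho$, an array with law $\cJ_\rho$ almost surely has no crossing.
\end{lemma}

\begin{proof}
We first prove two facts about an array with law $\cL_\rho$.

\emph{Almost surely, only countably many directions are visible.}
Translating $G$ by an independent uniform point of $[0,1]^2$ makes it stationary on $\R^2$.
For each integer $s\ge2$, Lemma~\ref{lem:radon} therefore bounds the expectation of
\[
\Phi_m=m\int_{[-s,s]^2}\int_{\mathbb S^1}|R_mG(z,q_e)|^2\,de\,dz
\]
independently of $m$. By Fatou's lemma, $\liminf_m\Phi_m<\infty$ almost surely.

Suppose that $k$ distinct directions are visible from points of $[-s+1,s-1]^2$, with lower limits exceeding $1/s$.
The function $R_mG(z,q_e)$ is $O(1)$-Lipschitz in $z$ and $O(m)$-Lipschitz in $e$.
For large $m$, its modulus thus exceeds $1/(2s)$ on $k$ disjoint sets, each the product of a disc of radius $c_s$ and an arc of length $c_s/m$.
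Here $c_s>0$ does not depend on $k$.
Hence $k\le C_s\liminf_m\Phi_m<\infty$. Taking the union over $s$ proves the first fact.

\emph{If $\rho e$ is regular, then almost surely $e$ is not visible.}
The function $c(y)=\Cov_\mu(\bar g(\tau_y\,\cdot\,,\rho),\bar g(\,\cdot\,,\rho))$ is uniformly continuous.
For large $|j-j'|$, equation~\eqref{equ:cov} gives
\[
|\E\,G(z+je)G(z+j'e)|\le C\sup_{|y|\le1}|c((j-j')\rho e+y)| .
\]
For each $y$, the Ces\`aro averages of $|c(j\rho e+y)|$ tend to $0$ by regularity.
Using a finite net of values of $y$, the same holds for the supremum.
So $m^{-1}\sum_{j\in[m]}G(z+je)\to0$ in $L^2$ for every $z$, and hence $R_mG(z,q_e)\to0$ in $L^2$.
By Fatou's lemma, almost surely $\liminf_m|R_mG(z,q_e)|=0$ for all rational $z$.
The Lipschitz bound extends this to all $z$.

Now build an array with law $\cJ_\rho$ from the left half of $Y'$ and the right half of $Y''$, where $Y',Y''$ are independent with law $\cL_\rho$.
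If it has a crossing, then it has one, say $e$, with positive first coordinate.
Visibility is unaffected by finitely many terms of the average, so $-e$ is visible in $Y'$ and $e$ is visible in $Y''$.
Given $Y'$, the first fact leaves countably many possibilities for $e$.
By the second fact, almost surely none of them is visible in $Y''$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:false} in the plane}

Suppose that the assertion fails for our $V$.
Then there are $p>0$ and $n_r\to\infty$ such that the events
\[
B_r=\{\rho\in V\}\cap E_{n_r}(1/r)
\]
have probability at least $p$. We shall contradict Lemma~\ref{lem:cross}.

\paragraph{Step 1: the scene seen from a false seam.}
On $B_r$, let $t_*$ be the first false seam, and let $j$ be independent and uniform on $[n_r]$.
Let $Q_r$ be the conditional law, given $B_r$, of
\[
\bigl(\rho,\ \tau_{\rho(t_*,j)}u,\ S^{(t_*,j)}Y\bigr).
\]
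Pass to a subsequence along which $Q_r$ converges weakly to a law $Q$ on the compact space $V\times\Omega\times\D^{\Z^2}$.
We again call the coordinates $(\rho,u,Y)$. Under $Q$:
\begin{itemize}
\item[a)] $\rho$ has density at most $1/p$;
\item[b)] given $\rho$, the array $Y$ has law $\cJ_\rho$;
\item[c)] given $(\rho,u)$, the pixels are independent with laws $\kappa(\tau_{\rho I}u,\rho)$;
\item[d)] $(\rho,\tau_{\rho e_2}u)$ has the same law as $(\rho,u)$.
\end{itemize}
Indeed, a) holds for every $Q_r$, and d) holds for $Q_r$ up to an error $O(1/n_r)$ in total variation.
For b), the definition of $B_r$ gives, for continuous $\chi$,
\[
\bigl|\E_{Q_r}\chi(\rho)\bigl((\varphi_k\psi_k)(Y)-\cJ_\rho(\varphi_k\psi_k)\bigr)\bigr|\le2^k\|\chi\|_\infty/r .
\]
For c), take a local $h$ and a continuous $\chi(\rho,u)$ with $|\chi|\le1$.
Apply~\eqref{equ:noise} to each column $t\in[n_r]$ with the weights $\chi(\rho,\tau_{\rho(t,j)}u)$, and take a union bound.
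Since $\Pr(B_r)\ge p$, we obtain $\E_Q\,\chi(\rho,u)(h(Y)-\bar h(u,\rho))=0$, as required.

\paragraph{Step 2: a false seam is an infinite line in the scene.}
Call $(\rho,u)\in V\times\Omega$ a \emph{ridge} if $\rho e_2$ is regular and, for $a\in\{0,1\}$ and both signs,
\begin{equation}\label{equ:ridge}
\sup_{\lambda\in\R}\Bigl|\frac1m\sum_{j\in[m]}\ee^{2\pi i\lambda j}\bigl(\bar g(\tau_{\rho(a,\pm j)}u,\rho)-b_a(\rho)\bigr)\Bigr|\longrightarrow0 .
\end{equation}
The ridges form a Borel set.
We use the uniform Wiener--Wintner theorem~\cite{Bourgain,Assani}: if $T$ is a weakly mixing transformation and $h$ is bounded with mean zero, then
$\sup_\lambda|m^{-1}\sum_{j\in[m]}\ee^{2\pi i\lambda j}h\circ T^j|\to0$ almost everywhere.

By a), b) and Lemma~\ref{lem:mix}(1), this theorem gives~\eqref{equ:ridge} $Q$-almost surely with $g(S^{(a,\pm j)}Y)$ in place of the term $\bar g$.
Take conditional expectations given $(\rho,u)$.
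By c) and dominated convergence, $(\rho,u)$ is $Q$-almost surely a ridge.

\paragraph{Step 3: invariant properties transfer from $\mu$ to $Q$.}
Let $Z\subset\Omega$ be universally measurable and invariant under all $\tau_x$. We claim that
\begin{equation}\label{equ:transfer}
\mu(Z)=0\quad\Longrightarrow\quad Q(u\in Z)=0 .
\end{equation}
For continuous $\chi:\Omega\to[0,1]$, Jensen's inequality and Lemma~\ref{lem:radon} give
\begin{align*}
\bigl|\E_{Q_r}[(f\chi)(\tau_{\rho e_1}u)-(f\chi)(u)]\bigr|^2
&=\bigl|\E[R_{n_r}H_{f\chi}(t_*\rho e_1,\rho)\mid B_r]\bigr|^2\\
&\le\frac1p\sum_{t\in[n_r]}\E|R_{n_r}H_{f\chi}(t\rho e_1,\rho)|^2
\le\frac{C_2}p\,\mu(\chi^2).
\end{align*}
The same bound holds for $Q$.
Approximate $\mathbf1_Z$ by such functions $\chi$ in $L^2$ of the sum of three measures: $\mu$, the $Q$-law of $u$, and the $Q$-law of $\tau_{\rho e_1}u$.
Since $Z$ is invariant and $\mu(Z)=0$, we get
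\[
\E_Q\bigl[\mathbf1_Z(u)\bigl(f(\tau_{\rho e_1}u)-f(u)\bigr)\bigr]=0 .
\]
By d), it follows that $\E_Q[\mathbf1_Z(u)R_mH_f(0,\rho)]=0$ for all $m$.
At a ridge, \eqref{equ:gap} and~\eqref{equ:ridge} give $\liminf_mR_mH_f(0,\rho)\ge18\gamma$.
Since $|R_mH_f|\le1$, Fatou's lemma yields $18\gamma\,Q(u\in Z)\le0$. This proves~\eqref{equ:transfer}.

\paragraph{Step 4: there is a second ridge.}
The function $\Psi(z)=\sum_Iw(z-I)$ is continuous and $\Z^2$-periodic, with mean $1$.
Choose a trigonometric polynomial $\Psi_0$ with constant term $1$ and $\|\Psi-\Psi_0\|_\infty\le\gamma$.
Call a unit vector $e$ \emph{resonant} if $k\cdot e\in\Z$ for $k=e_1$ or for some nonzero frequency $k$ of $\Psi_0$.
There are finitely many resonant vectors.

By a), the law of $\rho$ under $Q$ has infinite support.
We can therefore choose two points $\rho_1,\rho_2$ of this support for which $\rho_1^{-1}\rho_2e_2$ is not resonant.
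They have neighbourhoods $V_1,V_2$ in $V$, both of positive $Q$-probability, such that $\rho^{-1}\rho'e_2$ is not resonant for any $\rho\in V_1$ and $\rho'\in V_2$. Put
\[
Z=\{u:\ (\rho',\tau_xu)\text{ is a ridge for some }\rho'\in V_2\text{ and }x\in\R^2\}.
\]
This set is invariant, and Step 2 gives $Q(u\in Z)\ge Q(\rho\in V_2)>0$.
By~\eqref{equ:transfer}, $\mu(Z)>0$. By ergodicity, $\mu(Z)=1$.
Applying~\eqref{equ:transfer} to the complement gives $Q(u\in Z)=1$.

\paragraph{Step 5: the second ridge is visible on both sides.}
Fix $\rho\in V_1$ and $u\in Z$, and choose a ridge $(\rho',\tau_xu)$ with $\rho'\in V_2$.
Since $V$ is connected, $q=\rho^{-1}\rho'$ is a rotation. Put
\[
e=qe_2,\qquad z_{a,j}=\rho^{-1}x+q(a,j),\qquad
h_{a,j}=\bar g(\tau_{\rho z_{a,j}}u,\rho')-\cL_\rho(g).
\]
Note that $\rho z_{a,j}=x+\rho'(a,j)$ and $|h_{a,j}|\le1$.
If $|I-z_{a,j}|\le\delta$, then~\eqref{equ:gap} and the choice of $\delta$ give
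\[
|\bar g(\tau_{\rho I}u,\rho)-\bar g(\tau_{\rho z_{a,j}}u,\rho')|\le3\gamma .
\]
Using c), we obtain
\begin{equation}\label{equ:sample}
\bigl|\E_Q[G(z_{a,j})\mid\rho,u]-\Psi_0(z_{a,j})h_{a,j}\bigr|\le3\gamma\Psi(z_{a,j})+\gamma .
\end{equation}
Average over $j\in[m]$, or over $-j\in[m]$, and let $m\to\infty$.
Since $e$ is not resonant, the averages of $\Psi_0(z_{a,j})$ tend to $1$.
For the same reason, \eqref{equ:ridge} shows that the averages of $\Psi_0(z_{a,j})h_{a,j}$ tend to $b_a(\rho')-\cL_\rho(g)$.
The averages of the right side of~\eqref{equ:sample} have upper limit at most $3\gamma(1+\gamma)+\gamma\le7\gamma$.

For fixed $a$, no site $I$ is within distance $\delta$ of two of the points $z_{a,j}$.
By c), \eqref{equ:noise} and the Borel--Cantelli lemma, the averages of $G(z_{a,j})$ almost surely differ from their conditional means by $o(1)$.
Therefore, almost surely and for both signs,
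\[
\liminf_{m\to\infty}\frac1m\sum_{j\in[m]}\bigl(G(z_{1,\pm j})-G(z_{0,\pm j})\bigr)
\ge b_1(\rho')-b_0(\rho')-14\gamma\ge6\gamma .
\]
Thus $e$ is visible from $z_{0,0}$. Since $q_{-e}=-q$, the vector $-e$ is visible from $z_{1,0}$.
Moreover, $\rho e=\rho'e_2$ is regular, and $e\ne\pm e_2$ because $e$ is not resonant.
So $e$ is a crossing.

We have shown that a crossing exists with $Q$-probability at least $Q(\rho\in V_1)>0$.
By b) and Lemma~\ref{lem:cross}, this probability is zero.
The contradiction proves Proposition~\ref{prop:false}, and with it Lemma~\ref{lem:false}. \qed

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

At the cost of the factor $A$, we may assume that $\rho$ has the Haar law.
Put $\mathcal E=\E|\nabla v(0)|^2$ and $a_\theta=(\cos\theta,\sin\theta)$, and define
\[
H_\theta(x)=|v(x)-v(x-a_\theta)| .
\]
This is Lipschitz in $\theta$, with derivative almost everywhere equal to
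\[
H'_\theta(x)=\operatorname{sign}\bigl(v(x)-v(x-a_\theta)\bigr)\,\nabla v(x-a_\theta)\cdot a_{\theta+\pi/2}.
\]
For each $\theta$, both fields are stationary with second moment at most $\mathcal E$.

For $1\le t\le n-2$, we have $s_1(t+1)-s_1(t)=R_nH_\theta(t\rho e_1,\rho)$, where $\theta$ is determined by $a_\theta=\rho e_1$.
Every Lipschitz function $h$ on the circle satisfies $\sup|h|^2\le C\int(|h|^2+|h'|^2)\,d\theta$.
Apply this to $\theta\mapsto R_nH_\theta(t\rho e_1,\rho)$, and then apply Lemma~\ref{lem:radon} for each fixed $\theta$. This gives
\[
\E|s_1(t+1)-s_1(t)|^2\le C\mathcal E/n\qquad(1\le t\le n-2).
\]
Jensen's inequality also gives $\E s_1(1)^2\le\mathcal E$ and $\E s_1(n-1)^2\le\mathcal E$.
By Chebyshev's inequality, outside an event of probability $C\mathcal E/\beta^2$, these $n$ quantities are all smaller than $\beta/2$ in modulus.

If in addition $s_1(0)\ge\beta$, then $s_1(t)-s_1(t+1)$ exceeds $\beta/2$ at $t=0$, is negative at $t=n-1$, and is smaller than $\beta/2$ elsewhere.
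The same argument applies to $s_2$.
Hence $F_*(X_n)$ has its unique maximum at $0$. \qed

\end{document}
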